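\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\Cma}{C_{\rm ma}}
\newcommand{\Cr}{C_{\rm r}}
\newcommand{\etad}{\eta_{\rm d}}
\newcommand{\etar}{\eta_{\rm r}}
\newcommand{\ii}{{\rm i}}
\newcommand{\pf}{\noindent{\sc Proof. }}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{The Sample Complexity and Capacity of Relay Channels,\\
up to Logarithms of the Input Alphabet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of a channel, in the sense of Viaud and Kontoyiannis, is the least blocklength at which one of at least $1/\epsilon$ messages can be sent with error probability at most $\epsilon$. We study it for the three-node discrete memoryless relay channel, whose capacity is unknown, and we show that one single-letter quantity $F$ approximates both the sample complexity and the capacity. Suppose the source and the relay have $a\geq2$ and $b\geq2$ input letters. Then the capacity lies between $F/(K\log a)$ and $F$. For $\epsilon\leq1/4$, the sample complexity lies between $1/4$ and $K\log a\log b$ times $\log(1/\epsilon)/F$. Here $K$ is a large absolute constant, independent of the output alphabets and of the transition probabilities. In particular, the capacity of every discrete memoryless relay channel with a binary source input is determined within a universal constant factor. The cut-set bound and the decode--forward and compress--forward rates do not have this property. We also show that neither logarithm can be removed from these bounds. The converse is a variant of a bound of El Gamal, Gohari and Nair. The main contribution is a coding scheme that matches it, in which the relay forwards a Wyner--Ziv description together with a single quantized phase.
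\end{abstract}

\section{Introduction}

\subsection{Relay channels and codes}

A {\em discrete memoryless relay channel} is a conditional probability mass function (p.m.f.) $W(y,z|x,u)$ on finite alphabets. The source sends $x\in\cX$ and the relay sends $u\in\cU$. The destination observes $y\in\cY$ and the relay observes $z\in\cZ$. Throughout,
$$a:=|\cX|\geq2,\qquad b:=|\cU|\geq2,$$
and there are no cost constraints.

A {\em code} of blocklength $n$ with $M$ messages has three parts: codewords $x^n(1),\ldots,x^n(M)$, not necessarily distinct; strictly causal relay maps $u_i=u_i(z^{i-1})$, $1\leq i\leq n$; and a decoder from $\cY^n$ to $\{1,\ldots,M\}$. We write $P_e$ for its error probability when the message is uniformly distributed. The {\em capacity} $C(W)$ is the supremum of the rates $\frac1n\log M$ that can be maintained with $P_e\to0$ as $n\to\infty$.

\subsection{Capacity bounds and approximations}

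The model is due to van der Meulen~\cite{vdm}. Cover and El Gamal~\cite{ceg} proved the cut-set upper bound and the decode--forward and compress--forward lower bounds. These meet for several special classes of channels; see~\cite[Chapter~16]{ek}. Aleksic, Razaghi and Yu~\cite{ary} found channels whose capacity is strictly below the cut-set bound, and stronger general upper bounds were obtained by Gohari and Nair~\cite{gn} and by El Gamal, Gohari and Nair~\cite{egn}. The capacity itself remains unknown. A characterization proposed recently in~\cite{ponniah} was refuted in~\cite{shiu}.

For Gaussian channels there is a satisfactory approximate theory. Avestimehr, Diggavi and Tse~\cite{adt} showed that the cut-set bound is within an additive gap, and also within a multiplicative factor, of the capacity of a Gaussian relay network, uniformly over the channel gains. For discrete channels the classical bounds give no multiplicative guarantee. Even with binary inputs, the cut-set bound can be too large, and the classical achievable rates too small, by arbitrarily large factors (Section~\ref{s:compare}). As far as we know, no single-letter formula has been shown to approximate the capacity of all such channels within a constant factor.

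\subsection{Sample complexity}

Following Viaud and Kontoyiannis~\cite{vk}, we define the {\em sample complexity} of $W$ by
$$n^*(W,\epsilon):=\inf\Big\{n\geq1:\ \mbox{some code of blocklength $n$ has }\max\{P_e,1/M\}\leq\epsilon\Big\}.$$
For a point-to-point channel with cutoff rate $C_{1/2}$, they prove that it lies essentially between $\log(1/\epsilon)/C_{1/2}$ and twice that value. Their result gives up the exact constant in exchange for a simple formula that holds uniformly over all channels.

We make the same exchange for the relay channel. Once constant factors are ignored, one may send a single bit at a time and leave the rest to an outer code. The question becomes how many observations, and how many bits from the relay, the destination needs in order to tell two inputs apart. We answer it accurately enough to approximate the capacity as well.

\subsection{Outline of main results}

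Call the law of $(X,U,Y,Z,V)$ {\em admissible} if it has the form $P(x,u)W(y,z|x,u)P(v|x,u,z)$, where $V$ takes finitely many values. Let
\begin{equation}
\Delta:=I(X;Z|U)+I(X;Y|U,V)-I(X;Z|U,V),
\label{eq:Delta}
\end{equation}
and define
\begin{equation}
F(W):=\max\ \min\{I(X,U;Y),\,\Delta\},
\label{eq:F}
\end{equation}
where the maximum is over admissible laws that satisfy
\begin{equation}
I(V;Z|X,U,Y)\leq I(U;Y|X).
\label{eq:constraint}
\end{equation}
By the support lemma~\cite[Appendix~C]{ek}, $V$ need take no more than $ab|\cZ|+1$ values.

Our main result, Theorem~\ref{thm:main}, states that there is an absolute constant $K$ such that, for every discrete memoryless relay channel and every $\epsilon\in(0,1/4]$,
$$\frac{F(W)}{K\log a}\leq C(W)\leq F(W),
\qquad
\frac{\log(1/\epsilon)}{4F(W)}\leq n^*(W,\epsilon)\leq K\log a\log b\,\frac{\log(1/\epsilon)}{F(W)}.$$
So when both inputs are binary, $C(W)\asymp F(W)$ and $n^*(W,\epsilon)\asymp\log(1/\epsilon)/F(W)$, whatever the output alphabets. Here $\asymp$ means that the ratio lies between two positive absolute constants.

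Section~\ref{s:prelim} introduces a second functional $G(W)$, built from Han's exponent for distributed hypothesis testing. Section~\ref{s:converse} gives the converse, which closely follows~\cite{egn}, and shows that $F(W)\leq2G(W)$.

Section~\ref{s:phase} contains the main new step. Han's exponent $\theta$ is an asymptotic quantity, and we need a test that works after only $O((\log a)/\theta)$ observations. Moreover, the relay link may be so weak that it can spare only a bounded number of bits beyond the order of the Wyner--Ziv cost, which rules out sending a joint type. Lemma~\ref{lem:frequency} shows that one Fourier coefficient of an additive statistic already separates the hypotheses. The relay therefore only has to send one angle, to constant precision.

In Section~\ref{s:main} we prove Theorem~\ref{thm:main}, compare it with the classical bounds, and show that each of its logarithmic factors is needed.

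\section{Preliminaries}
\label{s:prelim}

{\bf N.B.} Logarithms are natural and information is measured in nats. The symbols $K_1,K_2,\ldots$ denote absolute constants.

\subsection{Hellinger distance and the cutoff rate}

Write $d_H^2(P,Q):=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\leq2$. Recall that $d_H$ is a metric, that $d_H^2$ is jointly convex, and that the total variation distance is at most $d_H$. The next lemma is standard.

\begin{lemma}[Hellinger distance and coding]
\label{lem:hellinger}
\begin{itemize}
\item[$(i)$] Suppose two output laws of a point-to-point channel have $d_H^2\geq\eta$. For any $n$, any $M$, and any distribution on $M$ messages, some code of blocklength $n$ has error probability at most $Me^{-n\eta/4}$. In particular, the capacity is at least $\eta/4$.
\item[$(ii)$] Suppose a point-to-point channel has $c\geq2$ inputs, and every two of its output laws have $d_H^2\leq\eta$. Then its capacity is at most $8\eta\log c$.
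\end{itemize}
\end{lemma}

\pf
For $(i)$, draw the codeword letters uniformly from the two inputs. The random coding bound at the cutoff rate~\cite[Section~5.6]{gallager} shows that each message has expected error probability at most $(M-1)(1-\eta/4)^n$.

For $(ii)$, let $\bar P$ be the average of the output laws $P_1,\ldots,P_c$. The capacity is at most $\max_jD(P_j\|\bar P)$, and we have $P_j\leq c\bar P$ and $d_H^2(P_j,\bar P)\leq\eta$. It remains to check that
$$t\log t-t+1\leq8(\log c)(\sqrt t-1)^2,\qquad0\leq t\leq c.$$
If $t\leq4$, then $\log\sqrt t\leq\sqrt t-1$ bounds the left side by $(2\sqrt t+1)(\sqrt t-1)^2\leq5(\sqrt t-1)^2$. If $t\geq4$, the left side is at most $t\log c\leq4(\log c)(\sqrt t-1)^2$.
\qed

\subsection{Han's exponent}

Let $\bar W(y,z|u):=\frac1a\sum_xW(y,z|x,u)$. Given letters $x,u$ and a {\em test channel} $T(v|z)$ with a finite output alphabet, set
\begin{equation}
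P(v,y,z):=W(y,z|x,u)T(v|z),\qquad Q(v,y,z):=\bar W(y,z|u)T(v|z).
\label{eq:PQ}
\end{equation}
Note that $P\leq aQ$. Define
\begin{align*}
\rho(x,u,T)&:=I_P(V;Z|Y),\\
\theta(x,u,T)&:=\min\big\{D(\pi\|Q):\ \pi_{VZ}=P_{VZ},\ \pi_{VY}=P_{VY}\big\}.
\end{align*}
The first is the Wyner--Ziv rate of $T$. The second is Han's achievable exponent~\cite{han} for testing $P$ against $Q$ when $Z$ and $Y$ are observed at different places. The two were first combined by Shimokawa, Han and Amari~\cite{sha}. Taking $\pi=P$ shows that $\theta\leq\log a$.

Call a real function {\em additive} if it has the form $h(v,y,z)=\phi(v,z)+\psi(v,y)$. Then
\begin{equation}
\theta(x,u,T)=\sup_{h\ {\rm additive}}\big\{\E_Ph-\E_Q(e^h-1)\big\}.
\label{eq:dual}
\end{equation}
Indeed, $\theta=\min_\pi\sup_h\{D(\pi\|Q)+\E_Ph-\E_\pi h\}$, where $\pi$ ranges over the compact convex set of p.m.f.s on the support of $Q$. By the minimax theorem this equals $\sup_h\{\E_Ph-\log\E_Qe^h\}$, which is what one gets from~\eqref{eq:dual} by optimizing over a constant added to $h$.

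Finally, let
$$\Cma:=\max_{P_{XU}}I(X,U;Y),\qquad\Cr:=\max_{P_{XU}}I(U;Y|X).$$
Thus $\Cr$ is the capacity from the relay to the destination when the source holds the best fixed letter. When $\Cr>0$, define
\begin{equation}
G(W):=\min\{\Cma,\Theta\},\qquad\Theta:=\sup_{x,u,T}\ \frac{\theta(x,u,T)}{1+\rho(x,u,T)/\Cr}.
\label{eq:G}
\end{equation}
When $\Cr=0$, put $G(W):=\Cma$. The denominator in~\eqref{eq:G} is the time needed to make one observation and to forward its description.

\section{A converse for general relay channels}
\label{s:converse}

El Gamal, Gohari and Nair~\cite[Theorem~1, Remarks~2 and~4]{egn} show that the capacity is at most
\begin{equation}
F_{\rm EGN}(W):=\max\ \min\{\Delta,\ I(X,U;Y)-I(V;Z|X,U,Y)\},
\label{eq:egn}
\end{equation}
with the maximum over all admissible laws. The next proof uses their auxiliary variable and their bound $\Delta$. It differs in producing the constraint~\eqref{eq:constraint}, which refers only to the relay's own link.

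\begin{proposition}[Converse]
\label{prop:converse}
For any code of blocklength $n$ with uniform message $J$, we have $I(J;Y^n)\leq nF(W)$.
\end{proposition}

\pf
Let $V_i:=(Z^{i-1},Y_{i+1}^n)$, so that $U_i$ is a function of $V_i$. Given $(J,Z^n)$, the outputs $Y_1,\ldots,Y_n$ are independent, and the law of $Y_i$ depends only on $(X_i,U_i,Z_i)$. Hence
\begin{equation}
(J,V_i)\to(X_i,U_i,Z_i)\to Y_i
\label{eq:markov}
\end{equation}
is a Markov chain, and the law of $(X_i,U_i,Y_i,Z_i,V_i)$ is admissible.

By telescoping,
\begin{align*}
I(J;Y^n)-I(J;Z^n)&=\sum_i\big[I(J;Y_i|V_i)-I(J;Z_i|V_i)\big]\\
&\leq\sum_i\big[I(X_i;Y_i|V_i)-I(X_i;Z_i|V_i)\big].
\end{align*}
The inequality holds because $X_i$ is a function of $J$, and~\eqref{eq:markov} gives $I(J;Y_i|X_i,V_i)\leq I(J;Z_i|X_i,V_i)$. Since the channel is memoryless, we also have
$$I(J;Z^n)\leq\sum_iI(X_i;Z_i|U_i),\qquad I(J;Y^n)\leq\sum_iI(X_i,U_i;Y_i).$$

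Next, again by~\eqref{eq:markov},
\begin{align*}
I(V_i;Z_i|X_i,U_i,Y_i)&\leq I(J,V_i;Z_i|X_i,U_i,Y_i)\\
&=I(J,V_i;Z_i|X_i,U_i)-I(J,V_i;Y_i|X_i,U_i)\\
&=H(Z_i|X_i,U_i)-H(Y_i|X_i,U_i)-\big[H(Z_i|J,V_i)-H(Y_i|J,V_i)\big].
\end{align*}
The terms in square brackets telescope to $H(Z^n|J)-H(Y^n|J)$, and $H(Z^n|J)=\sum_iH(Z_i|X_i,U_i)$. Therefore
$$\sum_iI(V_i;Z_i|X_i,U_i,Y_i)\leq H(Y^n|J)-\sum_iH(Y_i|X_i,U_i)\leq\sum_iI(U_i;Y_i|X_i).$$

Let $\tau$ be an independent uniform index. Put $V=(\tau,V_\tau)$ and $(X,U,Y,Z)=(X_\tau,U_\tau,Y_\tau,Z_\tau)$. This law is admissible, and $\tau\to(X,U)\to(Y,Z)$ is a Markov chain. So conditioning on $\tau$ leaves $I(V;Z|X,U,Y)$ unchanged, and it cannot increase $I(X;Z|U)$, $I(X,U;Y)$ or $I(U;Y|X)$. The bounds above now give~\eqref{eq:constraint} and $I(J;Y^n)\leq n\min\{I(X,U;Y),\Delta\}$.
\qed

The variable $V$ in~\eqref{eq:F} may depend on $X$, which the relay does not know. For this reason $\Delta$ is not obviously the rate of any scheme. The next result bounds it by an average of Han exponents, each of which involves a single fixed letter $x$.

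\begin{proposition}[From the converse to hypothesis testing]
\label{prop:FG}
If $\Cr>0$, every admissible law satisfies
\begin{equation}
\Delta\leq\Theta\Big(1+\frac{I(V;Z|X,U,Y)}{\Cr}\Big).
\label{eq:DeltaTheta}
\end{equation}
In all cases, $F(W)\leq2G(W)$.
\end{proposition}

\pf
Let $T_{xu}(v|z):=P(v|x,u,z)$, and let $\pi_{xu}$ attain the minimum in $\theta(x,u,T_{xu})$. Consider the law $\pi:=P(x,u)\pi_{xu}(v,y,z)$. It has the same $(X,U,V,Z)$ and $(X,U,V,Y)$ marginals as the given law, so it has the same value of $\Delta$. Consequently,
\begin{equation}
\Delta\leq I_\pi(X;Z|U)+I_\pi(X;Y|U,V,Z)\leq I_\pi(X;Z|U)+I_\pi(X,V;Y|U,Z).
\label{eq:Deltapi}
\end{equation}
Apply the chain rule for relative entropy in the order $Z,V,Y$. The term for $V$ vanishes, so
$$\E\,\theta(X,U,T_{XU})=\E_\pi D(\pi_{Z|XU}\|\bar W_{Z|U})+\E_\pi D(\pi_{Y|XUVZ}\|\bar W_{Y|UZ}).$$
These two terms are at least the two terms on the right of~\eqref{eq:Deltapi}, respectively. Thus
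$$\Delta\leq\E\,\theta(X,U,T_{XU})\leq\Theta\big(1+\E\,\rho(X,U,T_{XU})/\Cr\big),$$
which is~\eqref{eq:DeltaTheta}. Under~\eqref{eq:constraint} we get $\Delta\leq2\Theta$. Since $F(W)\leq\Cma$ always holds, the last claim follows.
\qed

\section{Testing with one forwarded phase}
\label{s:phase}

\subsection{A separating frequency}

The following lemma passes from a real exponential moment to a characteristic function. Nothing is assumed about the size of the underlying set or about the range of $h$.

\begin{lemma}[Separating frequency]
\label{lem:frequency}
Let $P\leq aQ$ be p.m.f.s on a finite set, with $a\geq2$, and put $L:=2\log a+4$. Let $h$ be a real function with
$$\gamma:=\E_Ph-\E_Q(e^h-1)>0.$$
Then there exist $\omega\in\mathbb R$ and an integer $1\leq m\leq1+L/(5\gamma)$ such that
$$\big|(\E_Pe^{\ii\omega h})^m-(\E_Qe^{\ii\omega h})^m\big|\geq\frac1{20}.$$
\end{lemma}

\pf
{\em Step 1: A smoothed triangle.} Let $\xi$ have density $(1-|s|)^+$, and define
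$$\Lambda(t):=\E\,(2L-|t+\xi|)^+.$$
This is a convolution of two triangle functions, and each of them has a nonnegative integrable Fourier transform. So $\Lambda(t)=\int e^{\ii\omega t}\mu(d\omega)$ for a symmetric nonnegative measure $\mu$ of total mass $\Lambda(0)\leq2L$.

The function $\Lambda$ is nonnegative, even and 1-Lipschitz. It is nondecreasing on $(-\infty,-1]$, it equals $2L-|t|$ for $1\leq|t|\leq2L-1$, and $\Lambda''\geq-2$. Put
$$g(t):=\Lambda(t-L)-L,\qquad w(t):=\Lambda(0)-\Lambda(t)=\int(1-\cos\omega t)\,\mu(d\omega).$$
The properties just listed give $w(t)\leq\min\{t^2,|t|,2L\}$ and
$$\begin{array}{ll}
t\leq g(t)\leq1-L&\mbox{for }t<1-L,\\
g(t)=t&\mbox{for }|t|\leq L-1,\\
-L\leq g(t)\leq t&\mbox{for }t>L-1.
\end{array}$$

{\em Step 2: A pointwise inequality.} We claim that, for every real $t$,
\begin{equation}
g(t)+a\,(t-g(t))^++\tfrac14w(t)\leq e^t-1.
\label{eq:pointwise}
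\end{equation}
If $t<1-L$, the left side is at most $1-L+L/2\leq-1$.

If $|t|\leq L-1$, it is enough to show that $e^t-1-t\geq\frac14\min\{t^2,|t|\}$. Taylor's theorem gives $e^t-1-t\geq t^2/3$ for $t\geq-1$, and convexity gives $e^t-1-t\geq|t|/e$ for $t\leq-1$.

If $t>L-1$, then $0\leq t-g(t)\leq2t+1$, so the left side is at most
$$t+(a-1)(2t+1)+t/4\leq a(2t+1)-1.$$
Here $t/2\geq\log a+3/2$, and therefore $e^t\geq ae^{3/2}e^{t/2}\geq4a(1+t/2)\geq a(2t+1)$. This proves~\eqref{eq:pointwise}.

{\em Step 3: Choice of $\omega$.} Write $\alpha(\omega):=\E_Pe^{\ii\omega h}$ and $\beta(\omega):=\E_Qe^{\ii\omega h}$. Since $P\leq aQ$,
$$\E_Ph\leq\E_Pg(h)+a\,\E_Q(h-g(h))^+.$$
Combining this with the $Q$-expectation of~\eqref{eq:pointwise} at $t=h$ gives
\begin{align*}
\gamma&\leq\E_Pg(h)-\E_Qg(h)-\tfrac14\E_Qw(h)\\
&\leq\int\Big[|\alpha(\omega)-\beta(\omega)|-\tfrac14\big(1-|\beta(\omega)|\big)\Big]\mu(d\omega).
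\end{align*}
As $\gamma>0$ and $\mu$ has mass at most $2L$, there is an $\omega$ at which
\begin{equation}
d:=|\alpha-\beta|\geq\frac{1-|\beta|}4+\frac\gamma{2L}.
\label{eq:d}
\end{equation}

{\em Step 4: Choice of $m$.} Let $m:=\lceil1/(10d)\rceil\leq1+L/(5\gamma)$. Multiplying $\alpha$ and $\beta$ by the same unit complex number does not change $|\alpha^m-\beta^m|$, so assume that $\beta\geq0$. By~\eqref{eq:d}, $|1-\beta|\leq4d$ and $|1-\alpha|\leq5d$. Points of the closed unit disc satisfy $|1-\prod_jz_j|\leq\sum_j|1-z_j|$. So each product $\alpha^j\beta^{m-1-j}$ has real part at least $1-5d(m-1)\geq1/2$, and
$$|\alpha^m-\beta^m|=d\,\Big|\sum_{j=0}^{m-1}\alpha^j\beta^{m-1-j}\Big|\geq\frac{dm}2\geq\frac1{20},$$
as required.
\qed

\subsection{Sending one bit}

When $h$ is additive, the phase $\omega\sum_ih(V_i,Y_i,Z_i)$ splits into a part known to the relay and a part that the destination can compute from $V^m$. To convey $V^m$ we use a known one-shot method. It is the correlated sampling of Braverman and Rao~\cite{br}, written with exponential variables as in Li and Anantharam~\cite{la}.

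\begin{theorem}[One-bit scheme]
\label{thm:onebit}
Let $\theta=\theta(x,u,T)>0$ and $\rho=\rho(x,u,T)$. There exist integers $m\geq1$ and $N\geq2$ with
$$m\leq\frac{5\log a}\theta,\qquad\log N\leq1100\,(m\rho+1),$$
two words $x^m(0),x^m(1)\in\cX^m$, a map $f:\cZ^m\to\{1,\ldots,N\}$, and a test $\chi=\chi(Y^m,f(Z^m))\in\{0,1\}$, with the following property. When the relay input is held at $u$,
$$\PP\big(\chi=1\,\big|\,x^m(1)\big)-\PP\big(\chi=1\,\big|\,x^m(0)\big)\geq\frac1{50}.$$
\end{theorem}

\pf
Let $P,Q$ be as in~\eqref{eq:PQ}. By~\eqref{eq:dual}, some additive $h=\phi+\psi$ has $\gamma\geq\theta/2$. Take $\omega$ and $m$ from Lemma~\ref{lem:frequency}. Since $L\leq8\log a$ and $\theta\leq\log a$, we have $m\leq5(\log a)/\theta$. Define
$$\Phi:=\sigma+\omega\sum_{i=1}^m\phi(V_i,Z_i),\qquad\Psi:=\omega\sum_{i=1}^m\psi(V_i,Y_i),\qquad S:=\frac{1+\cos(\Phi+\Psi)}2.$$
By the lemma, the constant angle $\sigma$ can be chosen so that
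\begin{equation}
\E_{P^m}S-\E_{Q^m}S\geq\frac1{40}.
\label{eq:S}
\end{equation}

We first describe a randomized scheme. Put
$$\kappa:=10^{-3},\qquad\lambda:=e^{(m\rho+1)/\kappa},\qquad N_1:=\lceil\lambda/\kappa\rceil,\qquad N_2:=\lceil\pi/(2\kappa)\rceil.$$
For every sequence $v^m$, the relay and the destination share a unit exponential variable $E(v^m)$ and a uniform label in $\{1,\ldots,N_1\}$. All these variables are independent.

{\em Source.} To send 1, it repeats the letter $x$. To send 0, it sends independent uniform letters.

{\em Relay.} It chooses the sequence $V^m$ that minimizes $E(v^m)/T^m(v^m|Z^m)$. Given $(Y^m,Z^m)$, this sequence has law $T^m(\cdot|Z^m)$, and the minimum value is a unit exponential independent of it. So $(V^m,Y^m,Z^m)$ has law $P^m$ when 1 is sent, and law $Q^m$ when 0 is sent. The relay reports the label of $V^m$, and the point $\hat\Phi$ nearest to $\Phi$ modulo $2\pi$ among $N_2$ equally spaced angles. The report takes $N=N_1N_2$ values, and $\log N\leq1100(m\rho+1)$.

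{\em Destination.} It forms the list
$${\cal L}:=\{v^m:\ E(v^m)\leq\lambda P^m(v^m|Y^m)\},$$
where $P(\cdot|y)$ is an arbitrary p.m.f.\ if $P(y)=0$. If exactly one member of $\cal L$ has the reported label, the destination computes $\Psi$ from that member and sets $\chi=1$ with probability $(1+\cos(\hat\Phi+\Psi))/2$. Otherwise it sets $\chi=0$.

There are three sources of loss. First, rounding $\Phi$ changes $S$ by at most $\kappa$. Second, a member of $\cal L$ other than $V^m$ may have the reported label. Whichever bit is sent, this collision has probability at most $\E|{\cal L}|/N_1\leq\lambda/N_1\leq\kappa$.

Third, $V^m$ may be missing from $\cal L$. Suppose that 1 is sent, and let $R:=T^m(V^m|Z^m)/P^m(V^m|Y^m)$. Then $\E\log R=m\rho$ and $\E(1/R)\leq1$, so
$$\E\log(1+R)=\E\log R+\E\log(1+1/R)\leq m\rho+1.$$
Using the concavity of $\log(1+R)$,
$$\PP(V^m\notin{\cal L})=\E e^{-\lambda/R}\leq\E\min\{1,R/\lambda\}\leq\frac{\E\log(1+R)}{\log(1+\lambda)}\leq\kappa.$$
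No such estimate is needed when 0 is sent, because a miss without a collision forces $\chi=0$.

It follows that $\PP(\chi=1)$ is at least $\E_{P^m}S-3\kappa$ when 1 is sent, and at most $\E_{Q^m}S+2\kappa$ when 0 is sent. By~\eqref{eq:S}, the difference is at least $1/40-5\kappa=1/50$. This difference is an average over the shared variables, the random word for 0, and a uniform variable used for the destination's decision. Fixing a realization that does at least as well as the average gives a deterministic scheme.
\qed

\section{Sample complexity and capacity}
\label{s:main}

\subsection{Uniform bounds}

\begin{theorem}[Sample complexity and capacity of relay channels]
\label{thm:main}
There is an absolute constant $K$ with the following property. Let $W$ be any discrete memoryless relay channel with $a\geq2$ source letters and $b\geq2$ relay letters. Then
\begin{equation}
\frac{F(W)}{K\log a}\leq\frac{2G(W)}{K\log a}\leq C(W)\leq F(W)\leq2G(W),
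\label{eq:cap}
\end{equation}
and, for all $\epsilon\in(0,1/4]$,
\begin{equation}
\frac{\log(1/\epsilon)}{4F(W)}\leq n^*(W,\epsilon)\leq K\log a\log b\;\frac{\log(1/\epsilon)}{F(W)}.
\label{eq:sc}
\end{equation}
If $F(W)=0$, then~\eqref{eq:sc} means that $n^*(W,\epsilon)=\infty$.
\end{theorem}

\pf
Write $F=F(W)$ and $G=G(W)$. By Fano's inequality and Proposition~\ref{prop:converse}, every code satisfies
$$(1-P_e)\log M-\log2\leq nF.$$
This gives $C(W)\leq F$. If $P_e\leq\epsilon\leq1/4$ and $M\geq1/\epsilon$, the left side is at least $\frac14\log(1/\epsilon)$, which gives the lower bound in~\eqref{eq:sc}. Since $F\leq2G$ by Proposition~\ref{prop:FG}, it remains to prove the two achievability bounds with $G$ in place of $F$. We may assume that $G>0$.

Let $W_{xu}$ be the law of $Y$ under the inputs $(x,u)$, and put
$$\etad:=\max_{x,x',u}d_H^2(W_{xu},W_{x'u}),\qquad\etar:=\max_{x,u,u'}d_H^2(W_{xu},W_{xu'}),\qquad\eta:=\max\{\etad,\Cr\}.$$
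Lemma~\ref{lem:hellinger} gives
\begin{equation}
\etar/4\leq\Cr\leq8\etar\log b.
\label{eq:Cr}
\end{equation}
By the triangle inequality, any two of the laws $W_{xu}$ have $d_H^2\leq(\sqrt{\etad}+\sqrt{\etar})^2\leq9\eta$. By convexity, so do any two mixtures of them. Lemma~\ref{lem:hellinger}$(ii)$ then gives $I(X;Y)\leq72\eta\log a$ for every $P_{XU}$. Since $I(X,U;Y)=I(X;Y)+I(U;Y|X)$,
\begin{equation}
G\leq\Cma\leq72\eta\log a+\Cr\leq74\eta\log a.
\label{eq:Cma}
\end{equation}

{\em Case 1: $\etad\geq\Cr$.} The relay holds a letter $u$ that attains $\etad$, and the source uses the resulting point-to-point channel. Lemma~\ref{lem:hellinger}$(i)$ gives $C(W)\geq\etad/4$. With $M=\lceil1/\epsilon\rceil\leq\epsilon^{-2}$, it also gives
$$n^*(W,\epsilon)\leq\Big\lceil\frac{12\log(1/\epsilon)}{\etad}\Big\rceil\leq\frac{14\log(1/\epsilon)}{\etad}.$$
Both claims follow, because $\etad\geq G/(74\log a)$ by~\eqref{eq:Cma}.

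{\em Case 2: $\etad<\Cr$.} Now~\eqref{eq:Cma} gives $1/\Cr\leq74(\log a)/G$. Choose $(x,u,T)$ with $\theta/(1+\rho/\Cr)\geq G/2$, and apply Theorem~\ref{thm:onebit}. Then $m(1+\rho/\Cr)\leq10(\log a)/G$, and so
\begin{equation}
\ell:=m+\frac{\log N}{\Cr}\leq1100\Big[m\Big(1+\frac\rho{\Cr}\Big)+\frac1{\Cr}\Big]\leq\frac{10^5\log a}G.
\label{eq:ell}
\end{equation}

The code has two stages. In the first, the relay holds $u$, and the source sends $B$ blocks of length $m$, each equal to $x^m(0)$ or $x^m(1)$. The map from the bit of a block to its test result $\chi$ is a memoryless binary channel. Its two output laws have $d_H^2\geq1/2500$. By Lemma~\ref{lem:hellinger}$(i)$, there is an outer code with $M$ messages that can be decoded from the $B$ test results with error probability at most $Me^{-B/10^4}$.

In the second stage, the source holds a fixed letter and the relay transmits the $B$ values of $f$. This is one of $N^B$ possible messages. The destination decodes it, computes the test results, and decodes the outer code. The total error probability is at most the sum of those of the two codes.

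For the capacity bound, let $B\to\infty$. By Shannon's coding theorem, the second stage can be done in $(1+o(1))B(\log N)/\Cr$ channel uses with vanishing maximal error probability. Hence
$$C(W)\geq\frac1{10^4\,\ell}\geq\frac G{10^9\log a}.$$

For the sample complexity bound, take $M=\lceil1/\epsilon\rceil$ and $B=\lceil10^4\log(2M/\epsilon)\rceil\leq K_1\log(1/\epsilon)$. The outer code then has error probability at most $\epsilon/2$. In the second stage, use letters that attain $\etar$. By Lemma~\ref{lem:hellinger}$(i)$ and~\eqref{eq:Cr}, error probability $\epsilon/2$ is achieved with
$$\Big\lceil\frac{4\,(B\log N+\log(2/\epsilon))}{\etar}\Big\rceil\leq\frac{K_2B\log N}{\etar}\leq\frac{8K_2B\log N\log b}{\Cr}$$
channel uses. The total blocklength is thus at most $K_3B\ell\log b$, and~\eqref{eq:ell} completes the proof.
\qed

\noindent{\bf Remarks.}
\begin{enumerate}
\item {\em Short codes suffice.} When $a=b=2$, the theorem gives $n^*(W,\epsilon)\asymp\log(1/\epsilon)/C(W)$ for $\epsilon\leq1/4$. So a constant fraction of the capacity is reached at a blocklength of the order that Fano's inequality requires. The codes that do this are half-duplex, and their relay input is constant while the relay listens.

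\item {\em The El Gamal--Gohari--Nair bound.} The proof also shows that $F_{\rm EGN}(W)\leq K_4(\log a)^2C(W)$. In Case~1 this follows from $F_{\rm EGN}\leq\Cma$ and~\eqref{eq:Cma}. In Case~2, a maximizer in~\eqref{eq:egn} has $I(V;Z|X,U,Y)\leq\Cma\leq74\Cr\log a$, so~\eqref{eq:DeltaTheta} gives $F_{\rm EGN}\leq(1+74\log a)G$. In particular, their bound is within a universal factor of the capacity whenever the source input is binary.

\item {\em Related schemes.} The idea of forwarding a modular sum goes back to K\"orner and Marton~\cite{km}. For Gaussian relay channels, linear processing of several observations appears in~\cite{emz}, and modular quantization in~\cite{gdy}. Couplings with two prescribed marginals, as in Proposition~\ref{prop:FG}, are used in the hypothesis testing converse of Wu and Watanabe~\cite{ww}. What Lemma~\ref{lem:frequency} adds is that a suitable modular sum exists for every channel, with no algebraic structure assumed.

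\item {\em The constant.} The proof gives $K=2\times10^9$ in~\eqref{eq:cap}, and we have not tried to reduce it. The theorem identifies how the capacity and the sample complexity scale. It is not a useful numerical estimate for an individual channel.
\end{enumerate}

\subsection{Comparison with the classical bounds}
\label{s:compare}

The inequality~\eqref{eq:Deltapi} holds for any joint law. For an admissible law its right side equals $I(X;Y,Z|U)$, so $F(W)$ never exceeds the cut-set bound.

The cut-set bound cannot replace $F(W)$ in Theorem~\ref{thm:main}. Consider the binary modulo-sum channel of~\cite{ary}, with uniform additive noise, relay observation noise $\delta$, and relay link capacity $R_0$. In bits, its capacity is $1-h_2(h_2^{-1}(1-R_0)*\delta)$ and its cut-set bound is $\min\{R_0,1-h_2(\delta)\}$. Here $h_2$ is the binary entropy and $*$ is binary convolution. When $R_0=1-h_2(\delta)\to0$, the cut-set bound is $R_0$ and the capacity is of order $R_0^2$.

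The following channel shows why the phase is needed on the achievability side. Fix $0<p\leq1/4$ and let $x\in\{-1,1\}$. The relay observes a uniform bit $Z$, independent of the inputs. The destination observes $Y=(Y',Y'')$. With probability $1-2p$ we have $Y'=Z$, and otherwise $Y'$ is an independent bit with mean $(1+x\sqrt p)/2$. The component $Y''$ is the output of an independent binary erasure channel with input $u$ and capacity $p^2$.

\begin{proposition}[An example]
\label{prop:example}
For this channel $C(W)\asymp p^2$. The partial decode--forward rate, and the compress--forward rate with time sharing, are both at most $14p^3$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. The relay in this example needs no Wyner--Ziv description. It only counts the ones in its block and forwards the count as a phase.

\subsection{The dependence on the input alphabets}

The next result, proved in Appendix~\ref{app:sharp}, shows that each logarithm in Theorem~\ref{thm:main} is needed.

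\begin{proposition}[Necessity of the logarithmic factors]
\label{prop:sharp}
\begin{itemize}
\item[$(a)$] For every $a\geq2$, some relay channel with $a$ source letters has $F(W)\geq\frac12\log a$ and $C(W)\leq3/e$.
\item[$(b)$] For every integer $r\geq2$, some relay channel with $a=2^r$ and $b=2$ has $n^*(W,1/4)>r$ and $n^*(W,2^{-r})\leq4r+1$.
\item[$(c)$] For every $b\geq2$, some relay channel with $a=2$ and $b$ relay letters has $F(W)>0$ and $n^*(W,1/4)\geq(\log b)/(2F(W))$.
\end{itemize}
\end{proposition}

Part $(b)$ does not refer to $F$. For that channel, $n^*(W,\epsilon)/\log(1/\epsilon)$ changes by a factor of at least $\frac1{10}\log_2a$ as $\epsilon$ varies. So no choice of functional in place of $F$ could reduce the gap in~\eqref{eq:sc} below order $\log a$, and the alphabet-free form of the point-to-point theorem of~\cite{vk} fails for relay channels.

We do not know whether the full product $\log a\log b$ is needed in~\eqref{eq:sc}. Nor do we know whether a different single-letter formula approximates the capacity within a factor independent of $a$.

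\begin{appendices}

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Put $\delta:=p^{3/2}$, so that $\PP(Y'=1|x)=1/2+x\delta$. Bounding relative entropy by $\chi^2$-divergence gives $I(X;Y')\leq4\delta^2$. Hence $p^2\leq\Cma\leq p^2+4p^3$. Take $x=1$ and a constant $V$, so that $\rho=0$. Use $h=t(y'-z)$ with $t=\sqrt p/2$ in~\eqref{eq:dual}. This gives
$$\theta\geq t\delta-p(\cosh t-1)\geq t\delta-pt^2=p^2/4.$$
So $G(W)\asymp p^2$, and $C(W)\asymp p^2$ by Theorem~\ref{thm:main}.

The relay's observation is independent of the inputs. So the partial decode--forward rate is at most $\max I(X;Y')\leq4p^3$.

For a channel with an orthogonal relay link, the compress--forward rate with time sharing~\cite[Section~16.7]{ek} is the maximum of $I(X;Y',\hat Z|\tau)$ over $P(\tau)P(x|\tau)P(\hat z|z,\tau)$, subject to $I(Z;\hat Z|Y',\tau)\leq p^2$. Given $X$, the bit $Y'$ can be generated from a copy of $Z$ that is erased with probability $2p$. Therefore
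$$p^2\geq I(Z;\hat Z|X,Y',\tau)=I(Z;\hat Z|\tau)-I(Y';\hat Z|X,\tau)\geq2p\,I(Z;\hat Z|\tau).$$
Let $q:=\PP(Z=1|\hat Z,\tau)$. Pinsker's inequality gives $2\E(q-1/2)^2\leq p/2$, so $\PP(|q-1/2|>1/4)\leq4p$.

Given $(\hat Z,\tau)$ and $X=x$, the bit $Y'$ has mean $q'+x\delta$, where $q'=p+(1-2p)q$. We always have $q'(1-q')\geq p/2$, and $q'(1-q')\geq3/16$ when $|q-1/2|\leq1/4$. Since $X$ and $\hat Z$ are independent given $\tau$,
$$I(X;Y',\hat Z|\tau)=I(X;Y'|\hat Z,\tau)\leq\E\frac{\delta^2}{q'(1-q')}\leq\frac{16}3\delta^2+4p\cdot\frac{2\delta^2}p<14p^3,$$
as claimed.
\qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Part $(a)$. Let $\cX=\cZ=\mathbb Z_a$ and $\cU=\mathbb Z_a\cup\{\star\}$. Let $Z$ be uniform and independent of the inputs. The destination observes $Y=(x+Z,Y'')$, where $Y''=x$ if $u=x$, and $Y''=\star$ otherwise.

Take $X$ uniform, let $U$ equal $X$ or $\star$ according to an independent fair coin, and put $V=Z$. Then $I(V;Z|X,U,Y)=0$, $\Delta=H(X|U)=\frac12\log a$, and $I(X,U;Y)\geq\frac12\log a$. So $F(W)\geq\frac12\log a$.

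In any code, however, $X_i$ and $U_i$ are independent, because $Z^{i-1}$ is independent of the message. Put $t_x:=\sqrt{\PP(X_i=x)\PP(U_i=x)}$, so that $\sum_xt_x\leq1$. The sum $X_i+Z_i$ is independent of $(X_i,U_i)$. Using $-t\log t\leq1/e$,
$$I(X_i,U_i;Y_i)\leq H(Y_i'')\leq\frac1e-\sum_xt_x^2\log t_x^2\leq\frac1e+\frac2e\sum_xt_x\leq\frac3e.$$
Since $I(J;Y^n)\leq\sum_iI(X_i,U_i;Y_i)$, we get $C(W)\leq3/e$.

\medskip
Part $(b)$. Let $\cX=\mathbb F_2^r$ and $\cU=\{0,1\}$. At each use, draw independently a uniform vector $Z\in\mathbb F_2^{4r}$ and a uniform $r\times4r$ binary matrix $A$. The relay observes $Z$, and the destination observes $(A,AZ+x,u)$. The source can send one of $2^r$ messages in the first use, and the relay can forward $Z_1$ in the next $4r$ uses. No error occurs, so $n^*(W,2^{-r})\leq4r+1$.

Now take any code with $n\leq r$. We use the leftover hash lemma with side information~\cite[Lemma~2.4]{dors}: if $A$ is independent of $(Z,S)$, and $Z$ can be guessed from $S$ with probability at most $q$, then replacing $AZ$ by an independent uniform vector changes the law of $(A,AZ,S)$ by at most $\frac12\sqrt{2^rq}$ in total variation.

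The sequence $U^n$ is a function of $Z^n$ with at most $2^r$ values. So $Z_i$ can be guessed from $(U^n,Z^{i-1})$ with probability at most $2^{-3r}$. Replace $A_iZ_i$ by a uniform vector for $i=n,n-1,\ldots,1$ in turn. The total change is at most $n2^{-r-1}\leq1/4$, and the resulting output law does not depend on the message. The probability of correct decoding is therefore at most $1/M+1/4$, which is at most $1/2$ when $M\geq4$. Hence $n^*(W,1/4)>r$.

\medskip
Part $(c)$. Let $Z=x\in\{0,1\}$. Let $Y=u$ with probability $s:=(\log2)/\log b$, and let $Y$ be an erasure otherwise. Independent uniform inputs and $V=Z$ show that $F(W)\geq\log2$. All $n$ outputs are erased with probability at least $1-ns$, independently of the message. So the probability of correct decoding is at most $1/M+ns$, and
$$n^*(W,1/4)\geq\frac1{2s}\geq\frac{\log b}{2F(W)},$$
which completes the proof.
\qed

\end{appendices}

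\begin{thebibliography}{99}

\bibitem{ary}
M.~Aleksic, P.~Razaghi, and W.~Yu. Capacity of a class of modulo-sum relay channels. {\em IEEE Trans. Inform. Theory}, 55(3):921--930, 2009.

\bibitem{adt}
A.S.~Avestimehr, S.N.~Diggavi, and D.N.C.~Tse. Wireless network information flow: A deterministic approach. {\em IEEE Trans. Inform. Theory}, 57(4):1872--1905, 2011.

\bibitem{br}
M.~Braverman and A.~Rao. Information equals amortized communication. {\em IEEE Trans. Inform. Theory}, 60(10):6058--6069, 2014.

\bibitem{ceg}
T.M.~Cover and A.~El Gamal. Capacity theorems for the relay channel. {\em IEEE Trans. Inform. Theory}, 25(5):572--584, 1979.

\bibitem{dors}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. {\em SIAM J. Comput.}, 38(1):97--139, 2008.

\bibitem{egn}
A.~El Gamal, A.~Gohari, and C.~Nair. A strengthened cutset upper bound on the capacity of the relay channel and applications. {\em IEEE Trans. Inform. Theory}, 68(8):5013--5043, 2022. arXiv:2101.11139.

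\bibitem{ek}
A.~El Gamal and Y.-H.~Kim. {\em Network Information Theory}. Cambridge University Press, 2011.

\bibitem{emz}
A.~El Gamal, M.~Mohseni, and S.~Zahedi. Bounds on capacity and minimum energy-per-bit for AWGN relay channels. {\em IEEE Trans. Inform. Theory}, 52(4):1545--1561, 2006.

\bibitem{gallager}
R.G.~Gallager. {\em Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{gn}
A.~Gohari and C.~Nair. Outer bounds for multiuser settings: The auxiliary receiver approach. {\em IEEE Trans. Inform. Theory}, 68(2):701--736, 2022.

\bibitem{gdy}
Y.~Guo, S.C.~Draper, and W.~Yu. Modulo quantization coding for primitive relay and diamond channels with correlated noises. arXiv:2606.22313, 2026.

\bibitem{han}
T.S.~Han. Hypothesis testing with multiterminal data compression. {\em IEEE Trans. Inform. Theory}, 33(6):759--772, 1987.

\bibitem{km}
J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. {\em IEEE Trans. Inform. Theory}, 25(2):219--221, 1979.

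\bibitem{la}
C.T.~Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. {\em IEEE Trans. Inform. Theory}, 67(5):2624--2651, 2021.

\bibitem{ponniah}
J.~Ponniah. The capacity of the relay channel. arXiv:2609.15709, 2026.

\bibitem{sha}
H.~Shimokawa, T.S.~Han, and S.~Amari. Error bound of hypothesis testing with data compression. In {\em Proc. IEEE Int. Symp. Inform. Theory}, page 114, 1994.

\bibitem{shiu}
C.H.M.~Shiu. Counterexample to a proposed capacity characterization of the relay channel. arXiv:2609.18727, 2026.

\bibitem{vdm}
E.C.~van der Meulen. Three-terminal communication channels. {\em Adv. Appl. Probab.}, 3:120--154, 1971.

\bibitem{vk}
T.~Viaud and I.~Kontoyiannis. The sample complexity of channel coding. arXiv preprint, November 2026.

\bibitem{ww}
H.~Wu and S.~Watanabe. Distributed hypothesis testing against dependence. arXiv:2608.24403, 2026.

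\end{thebibliography}

\end{document}
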